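# A cross-fitting approach for stochastic linear programs with few sampled scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how many sampled scenarios are needed to solve a multistage stochastic linear program whose distribution is unknown. The matrices and costs are fixed and strictly dual feasible, and the right-hand side is affine in $m$ independent random quantities. We solve a few auxiliary problems built from parts of the sample, and drive their policies with modified data whose average is the actual scenario. The expected cost of the averaged policy is at most the optimal value of the true problem with its noise dilated by a factor $\lambda$, provided that this value is finite. If only the means are unknown and the noise is symmetric, two scenarios give a feasible policy with $\lambda=3$. For scalar quantities with unknown densities that vary by a bounded factor on an interval, $N$ scenarios give feasibility with probability $1-\delta$ and $\lambda=1+O(\log(mN/\delta)/N)$, once $N$ exceeds a multiple of the logarithm. This rate is optimal when $m/\delta$ is large compared with $N^2$. A similar bound holds for Gaussian vectors with unknown covariances. The bounds involve neither the number of decision variables nor any Lipschitz constant. They concern sample size, not running time.

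**Mathematics Subject Classification (2020)** 90C15 · 90C05 · 60E15 · 62C20

## 1 Introduction

The event tree of a stochastic program [3] is usually built from observed or simulated scenarios. General theory asks for a number of scenarios that grows with the dimension of the decisions, or with Lipschitz constants and diameters that grow with the model. A planner may well have thousands of uncertain demands and only a short record of each.

Colombo, Gondzio and Grothey [7] solve a problem on a small subtree and copy its solution to the complete tree, where it warm-starts an interior point method. The copied solution is infeasible, since each node receives a decision made for different data. Their analysis therefore needs every node to be very close to its representative. Yet two scenarios were enough in their experiments, including a network design model in which thousands of demands vary by up to 50%. This raises a question that goes beyond warm starts. Can a handful of scenarios determine a good, feasible policy for an arbitrarily large problem?

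We show that they can, when the uncertainty is in the right-hand side and comes from independent sources. The residuals of a single reduced problem cannot be made small, but those of several reduced problems can be made to cancel. Given two sampled scenarios $\xi^1,\xi^2$ and the actual scenario $\xi$, we have

$$
\tfrac12\bigl(\xi^1+(\xi-\xi^2)\bigr)+\tfrac12\bigl(\xi^2+(\xi-\xi^1)\bigr)=\xi. \tag{1}
$$

A policy designed around $\xi^1$ is given the first term as its data. It then sees a perturbation $\xi-\xi^2$ that is centred and independent of its design, so it cannot have been overfitted to it. The same holds with the two scenarios exchanged. By linearity, the average of the two policies is feasible for $\xi$.

The price is that each policy faces more noise than is really present. We measure it by the optimal value $v(\lambda)$ of the true problem when all deviations from the mean are multiplied by $\lambda$. Suppose that there are $m$ independent sources, that the dual is strictly feasible and that $v(\lambda)<\infty$. From $N$ scenarios we obtain a policy of expected cost at most $v(\lambda)$ in the following cases.

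- *Only the means are unknown* (Theorem 3). The policy is feasible almost surely. We have $\lambda=3$ for symmetric noise and $N=2$, and $\lambda=\sqrt{1+4/N}$ for Gaussian noise and even $N$.
- *The sources are Gaussian vectors of dimension at most $d$ with unknown means and covariances* (Theorem 4). The policy is feasible with probability $1-\delta$, and $\lambda=1+O((d+\log(m/\delta))/N)$.
- *The sources are scalars with unknown densities that vary by a bounded factor on an unknown interval* (Theorem 8). The policy is feasible with probability $1-\delta$, and $\lambda=1+O(\log(mN/\delta)/N)$. Bounded laws with atoms at both ends are also covered, at the rate $N^{-1/2}$.

In the last two cases $N$ must exceed a constant multiple of the numerator, and of $\log(m/\delta)$ for the laws with atoms. The third case is our main result, since it needs no parametric model. None of the three needs relatively complete recourse. For covering problems $v(\lambda)\le\lambda v(1)$, so the guarantees become ordinary approximation ratios.

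The results are statistical. Our auxiliary problems recombine the sampled values of the different sources, and we make no claim about the cost of solving them.

Sect. 2 introduces the model and the convex order, and Sect. 3 defines the guarantee and reviews earlier work. The policies are constructed in Sect. 4 and analysed in Sect. 5. Sect. 6 contains applications and lower bounds, and Sect. 7 concludes.

## 2 Stochastic programming

### 2.1 Formulation and greedy policies

The decision $x=(x_1,\dots,x_{t_f})$ is taken over $t_f$ stages. The data $\xi=(\xi_1,\dots,\xi_m)$ consist of independent random vectors with finite means, which we call *blocks*. Each block is observed at the start of a given stage. A *policy* chooses $x_t$ as a measurable function of the blocks observed so far. The problem is

$$
\min\ \mathbb E\,c^\top x\quad\text{s.t.}\quad Ax=b+H\xi,\quad x\ge0\quad\text{almost surely}. \tag{2}
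$$

The right-hand sides of different stages may depend on the same blocks, so autoregressive models with known coefficients are included.

We assume throughout that $s=c-A^\top y>0$ for some $y$. Equivalently, no nonzero $x\ge0$ has $Ax=0$ and $c^\top x\le0$. Put $f(x,z)=c^\top x$ if $Ax=b+Hz$ and $x\ge0$, and $f(x,z)=+\infty$ otherwise. This function is closed and jointly convex, and

$$
f(x,z)\ge y^\top(b+Hz)+s^\top|x|. \tag{3}
$$

For a product law $Q=Q_1\otimes\dots\otimes Q_m$ with finite mean, let $V(Q)\in(-\infty,+\infty]$ be the optimal value of (2) when the data have law $Q$. Write $Q_{(t)}$ for the law of the blocks observed at stage $t$. Starting from $F_{t_f}=f$, define

$$
\Psi_t(x_{<t},z_{\le t})=\min_{x_t}F_t(x_{\le t},z_{\le t}),\qquad
F_{t-1}(x_{<t},z_{<t})=\int\Psi_t(x_{<t},z_{<t},w)\,Q_{(t)}(dw). \tag{4}
$$

By (3) and backward induction, these functions are closed and convex and have affine minorants, and every finite minimum is attained. The usual dynamic programming argument gives $F_0=V(Q)$.

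The *greedy policy* of $Q$ chooses the minimiser of least norm in (4), or zero if the minimum is infinite. It is optimal for $Q$, and it is defined for all data, including data outside the support of $Q$. The laws $Q$ that we construct depend on finitely many parameters, and the greedy policy is jointly measurable in these parameters and the data [22, Chap. 14].

### 2.2 Dilation and the convex order

Let $P$ be the true law of $\xi$, let $\mu=\mathbb E\xi$ and let $\eta=\xi-\mu$. We write $P^\lambda$ for the law of $\mu+\lambda\eta$ and put

$$
v(\lambda)=V(P^\lambda).
$$

Thus $v(0)$ is the value of the expected value problem, and $v(1)$ is the value that we would like to attain.

For integrable random vectors or their laws, $X\preceq Y$ means that $\mathbb E\phi(X)\le\mathbb E\phi(Y)$ for all convex $\phi$; see [24]. By monotone convergence, $\phi$ may be any closed convex function with values in $(-\infty,+\infty]$. The order is preserved by affine maps, by mixtures, and by forming vectors or sums of independent components. If $\eta$ is centred, then $\alpha\eta\preceq\beta\eta$ for $0\le\alpha\le\beta$. Finally, for $\alpha,\beta>0$ and any joint law of $X$ and $Y$,

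$$
X\preceq\alpha\eta,\quad Y\preceq\beta\eta\quad\Longrightarrow\quad X+Y\preceq(\alpha+\beta)\eta, \tag{5}
$$

because $X+Y$ is a convex combination of $(\alpha+\beta)X/\alpha$ and $(\alpha+\beta)Y/\beta$.

## 3 Policies from sampled scenarios

We are given $N$ independent scenarios $\xi^1,\dots,\xi^N$ with law $P$, independent of the actual scenario $\xi$. A *rule* maps the problem and the sample, possibly at random, to a policy with $x\ge0$. We call a rule *$(\lambda,\delta)$-reliable* for a class of laws if, for every problem (2) and every $P$ in the class with $v(\lambda)<\infty$,

$$
\mathbb E\,c^\top x\le v(\lambda)\qquad\text{and}\qquad\mathbb P(Ax\ne b+H\xi)\le\delta. \tag{6}
$$

The expectation and the probability refer to both the sample and the actual scenario. The definition uses no norm and is unaffected by a change of units.

The obstacle to (6) is that the sample mean is slightly wrong in every block, and a decision with many components can align itself with all these errors at once. Dilating the empirical law does not remove the obstacle, because laws with different means are never comparable in the convex order.

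### 3.1 Literature review

Shapiro [25] bounds the sample size of the multistage sample average approximation by a quantity that grows with the dimension and with the inverse square of the accuracy. Swamy and Shmoys [26] obtain polynomial bounds for a class that includes covering problems, when the number of stages is fixed. Feldman [9] shows that a dependence on the dimension is unavoidable for general empirical minimisers. Stochastic approximation [20] and the analysis of Liu and Tong [17] avoid an explicit dimension, but depend on diameters and gradient bounds. Without relatively complete recourse, the feasibility bounds of Chen and Luedtke [5] and of Lam and Li [14] grow with the size of the model.

For long horizons, Leclère [16] and Zhang and Jaillet [28] bound iterations and oracle calls. Their bounds are exponential in the state dimension and in a power of the inverse accuracy, respectively. Most of the works cited so far allow the data to enter more generally than in (2).

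Independence is known to reduce sample sizes. Guo et al. [12] obtain bounds that are nearly linear in the number of variables for broad classes of problems on product distributions. A constant number of samples per variable suffices for prophet inequalities [8] and for online packing with large budgets [11]. Gupta and Rusmevichientong [13] study large linear programs with few observations of the objective. These results treat random rewards, and neither imply ours nor follow from them. The data-driven newsvendor problem with few samples is analysed in [2].

Several of our ingredients are classical. Upper bounds from the convex order go back to Edmundson and Madansky [18]; see Frauendorfer [10] for event trees. Nemirovski and Shapiro [21] sample from an amplified distribution to handle chance constraints, with a sample size that grows with the dimension. Exchanging the roles of parts of a sample is called cross-fitting [6]. Averaging replicated solutions underlies bagging [4] and compromise decisions [23]. We also use McCarthy's balanced half-samples [19], and the exchangeability of the actual scenario with the sample, as in conformal prediction [27]. To our knowledge, the use of modified inputs that cancel exactly, and the guarantee (6) that results, are new.

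## 4 A cross-fitted policy

All our rules have the form of Algorithm 1. Each auxiliary policy keeps its own record of past inputs and decisions. An input is computed when its block is observed, so the result is nonanticipative.

---

**Algorithm 1** Cross-fitting algorithm

**Require:** The sampled scenarios $\xi^1,\dots,\xi^N$.

1. For $j=1,\dots,J$ and each block $k$, build a law $Q^j_k$ from the sampled values of that block;
2. Compute the greedy policy $\pi^j$ of $Q^j=Q^j_1\otimes\dots\otimes Q^j_m$;
3. When block $k$ is observed, compute inputs $z^1_k,\dots,z^J_k$ from $\xi_k$ and the sampled values of that block;
4. At stage $t$, implement $x_t=J^{-1}\sum_j\pi^j_t(z^j)$.

---

The laws $Q^j_k$ are random, and we write $\mathbb EQ^j_k$ for their mixture over the sample. Given a product law $R$, usually $P^\lambda$, we aim for three properties:

- **(C1)** conditionally on $Q^j_k$, the input satisfies $z^j_k\preceq Q^j_k$;
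- **(C2)** $\mathbb EQ^j_k\preceq R_k$;
- **(C3)** with probability at least $1-\delta$, we have $J^{-1}\sum_jz^j_k=\xi_k$ for all $k$.

These properties do not mention the optimization problem. The constructions below treat one block at a time, and we drop the index $k$.

### 4.1 Unknown means

Suppose that we know a centred law $D$ with $\eta\preceq D$. Split $N=2M$ scenarios into halves with means $\bar\xi^1,\bar\xi^2$, and write $j'=3-j$. Let $\zeta$ have law $D$, and let $\bar\zeta,\bar\zeta'$ be means of $M$ further copies each, all independent. For $j=1,2$ we take

$$
Q^j=\text{law of }\ \bar\xi^j+\zeta-\bar\zeta,\qquad z^j=\bar\xi^j+\xi-\bar\xi^{j'}. \tag{7}
$$

Here and below, the sample is held fixed in the definition of $Q^j$.

### 4.2 Unknown Gaussian laws

Let the block be Gaussian in $\mathbb R^d$. With the same halves, let $G_j=\sum(\xi^l-\bar\xi^j)(\xi^l-\bar\xi^j)^\top$, where the sum runs over half $j$. Put $\nu=M-1$, assume $\nu\ge d$, and let $a=\sqrt{1+1/M}$. Denote by $u_\nu$ the first $d$ coordinates of a uniform point on the unit sphere of $\mathbb R^\nu$. Define

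$$
w_i=(\xi-\bar\xi^{i'})/a,\qquad \tau_i=w_i^\top(G_1+G_2)^{-1}w_i .
$$

For a parameter $\varepsilon>0$ we use four auxiliary problems, indexed by $i,j\in\{1,2\}$:

$$
Q^{ij}=\text{law of }\ \bar\xi^i+(1+\varepsilon)\,a\,G_j^{1/2}u_\nu,\qquad
z^{ij}=\bar\xi^i+2a\,G_j(G_1+G_2)^{-1}w_i\,\mathbf 1\{\tau_i\le\varepsilon\}. \tag{8}
$$

### 4.3 Unknown distributions

Let the block be a scalar, and let $N+1=2M=2^q\ge4$. This can be arranged by discarding at most half of the sample. Label the sampled values by the nonzero elements of $\mathbb F_2^q$ and give the actual value the label $0$. This defines a vector $\omega\in\mathbb R^{2M}$ with independent, identically distributed entries and $\omega_0=\xi$.

Let $\mathcal S$ be the family of the $2N$ affine hyperplanes of $\mathbb F_2^q$. Each has $M$ elements, and each label lies outside exactly $N$ of them. For $S\in\mathcal S$, let $\omega_S$ be the list of the entries with labels in $S$, and let $\bar\omega_S$ be their mean. For $0<\varepsilon\le1$ define the dilated list

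$$
\hat\omega_S=\bigl(\bar\omega_S+(1+\varepsilon)(\omega_i-\bar\omega_S)\bigr)_{i\in S}.
$$

There is one auxiliary problem for each of the $N$ sets $S$ with $0\notin S$, and $Q^S$ is the empirical law of $\hat\omega_S$. Each auxiliary problem is therefore posed on a finite event tree, obtained by recombining half of the sample and dilating it.

To define the inputs, let $\Pi_S\subset\mathbb R^{2M}$ be the convex hull of the vectors that vanish on $S$ and list the entries of $\hat\omega_S$, in any order, on the complement of $S$. Consider the system

$$
\frac1N\sum_{S\in\mathcal S}y^S=\omega,\qquad y^S\in\Pi_S\quad(S\in\mathcal S). \tag{9}
$$

If it is feasible, take its solution of least Euclidean norm. Otherwise let $y^S$ be the barycentre of $\Pi_S$. The inputs are $z^S=y^S_0$ for $0\notin S$.

With doubly stochastic matrices as variables, (9) is a system of linear constraints in $O(N^3)$ unknowns. These matrices play the part of the map from the complete tree to the reduced tree in [7]. The construction uses no information about $P$ beyond the choice of $\varepsilon$.

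## 5 Analysis of the cross-fitted policy

We first record that a greedy policy tolerates any data that are less dispersed than those for which it was designed.

**Lemma 1** *Let $Q$ and $Q'$ be product laws with $Q'_k\preceq Q_k$ for all $k$, and let $V(Q)<\infty$. Under $Q'$, the greedy policy of $Q$ is feasible almost surely and has expected cost at most $V(Q)$. In particular, $V(Q')\le V(Q)$.*

*Proof* Run the policy on data with law $Q'$. The blocks of stage $t$ are independent of the past, their law is dominated by $Q_{(t)}$, and $\Psi_t$ is closed and convex in them. Along the trajectory, (4) therefore gives $\mathbb EF_t=\mathbb E\Psi_t\le\mathbb EF_{t-1}$. Hence $\mathbb Ef\le F_0=V(Q)$. □

**Theorem 2** *If (C1)–(C3) hold and $V(R)<\infty$, then Algorithm 1 gives a policy with $x\ge0$, $\mathbb E\,c^\top x\le V(R)$ and $\mathbb P(Ax\ne b+H\xi)\le\delta$.*

*Proof* Fix $j$. The pairs $(Q^j_k,z^j_k)$ are independent over $k$, so the mixture $\bar Q=\mathbb EQ^j$ is the product of the laws $\mathbb EQ^j_k$. By (C2) and Lemma 1, $V(\bar Q)\le V(R)$. Let $\bar\pi$ be the greedy policy of $\bar Q$. It is a candidate policy for each realisation of $Q^j$, so

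$$
\mathbb EV(Q^j)\le\mathbb E\int f(\bar\pi(z),z)\,Q^j(dz)=V(\bar Q)\le V(R).
$$

All these expectations are well defined by (3). In particular, $V(Q^j)<\infty$ almost surely.

Conditionally on $Q^j$, the inputs $z^j_k$ are independent over $k$ and satisfy (C1). Lemma 1 then gives

$$
\mathbb Ef(\pi^j(z^j),z^j)\le\mathbb EV(Q^j)\le V(R).
$$

Thus, almost surely, $\pi^j(z^j)\ge0$ and $A\pi^j(z^j)=b+Hz^j$. Averaging over $j$ and using (C3) completes the proof. □

It remains to verify (C1)–(C3). Since the convex order is preserved by mixtures, we may verify (C1) conditionally on any statistic that determines $Q^j_k$.

### 5.1 Unknown means and covariances

**Theorem 3** *Let $N$ be even and let $\eta_k\preceq D_k$ for all $k$. Let $R_k$ be the law of $\mu_k+\zeta_k+\bar\zeta'_k-\bar\zeta_k$, and suppose that $V(R)<\infty$. Then the policy defined by (7) is feasible almost surely and has expected cost at most $V(R)$.*

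*In particular, if $D_k$ is the law of $\eta_k$ for every $k$, the rule is $(3,0)$-reliable for symmetric noise and $(\sqrt{1+4/N},0)$-reliable for Gaussian noise.*

*Proof* Write $\bar\eta^j=\bar\xi^j-\mu$. The difference $z^j-\bar\xi^j=\eta-\bar\eta^{j'}$ is independent of $\bar\xi^j$ and is dominated by $\zeta-\bar\zeta$. This is (C1). The mixture $\mathbb EQ^j$ is the law of $\mu+\bar\eta^j+\zeta-\bar\zeta$, and $\bar\eta^j\preceq\bar\zeta'$ gives (C2). Property (C3) holds with $\delta=0$, as in (1).

Now let $D$ be the law of $\eta$. If it is symmetric, each of $\zeta$, $\bar\zeta'$ and $-\bar\zeta$ is dominated by $\eta$, so $R\preceq P^3$ by (5). If it is Gaussian, then $R=P^\lambda$ with $\lambda^2=1+2/M$. □

For scalar blocks, a bound $|\eta_k|\le r_k$ is enough to apply the theorem, with $D_k$ uniform on $\{-r_k,r_k\}$. Two scenarios then attain the Edmundson–Madansky bound for the intervals $[\mu_k-3r_k,\mu_k+3r_k]$, without knowledge of $\mu$.

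The next result shows that the rate $1/N$ survives when the covariances must be estimated too, although their estimates are accurate only to order $N^{-1/2}$.

**Theorem 4** *Let the blocks be Gaussian of dimension at most $d$, with unknown means and unknown nonsingular covariances. Let $0<\delta<1$ and $L=\ln(4m/\delta)$, and let $N\ge\max\{2d+2,32L\}$ be even. With $\varepsilon=(8d+12L)/N$, the rule defined by (8) is $(\lambda,\delta)$-reliable for*

$$
\lambda=(1+\varepsilon)(1+2/N).
$$

*Proof* Consider a block with covariance $\Sigma$. We may take its dimension to be $d$, since the estimates below only improve in lower dimensions. The quantities $\bar\xi^1,\bar\xi^2,G_1,G_2,\xi$ are independent. We can write $G_j=Y_jY_j^\top$, where $Y_j$ has $\nu$ independent $\mathcal N(0,\Sigma)$ columns [1].

For any $d\times\nu$ matrix $Y$ and a uniform unit vector $\theta\in\mathbb R^\nu$, the vector $Y\theta$ has the law of $(YY^\top)^{1/2}u_\nu$. Moreover $Y_j\theta\sim\mathcal N(0,\Sigma)$. Hence $\mathbb EQ^{ij}$ is Gaussian with mean $\mu$ and covariance

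$$
\bigl(1/M+(1+\varepsilon)^2a^2\bigr)\Sigma\le\lambda^2\Sigma .
$$

This proves (C2).

For (C1), fix $i,j$ and write $w=w_i$, $\tau=\tau_i$. The vector $w$ has law $\mathcal N(0,\Sigma)$ and is independent of $(\bar\xi^i,G_1,G_2)$. Put $B=G_{j'}+ww^\top$ and $G=G_j+B$, and condition on $(\bar\xi^i,G_j,B)$. The law of the matrix $[Y_{j'},w]$ is invariant under orthogonal transformations on the right. Therefore the conditional law of $w$ is that of $B^{1/2}u_{\nu+1}$.

From $G(G_1+G_2)^{-1}w=(1+\tau)w$ we obtain

$$
z^{ij}-\bar\xi^i=a\,\chi\,Kw,\qquad K=2G_jG^{-1},\qquad\chi=(1+\tau)\mathbf 1\{\tau\le\varepsilon\}\in[0,1+\varepsilon].
$$

Under the conditioning, $K$ is fixed and $\tau=w^\top(G-ww^\top)^{-1}w$ is an even function of $w$. Pairing $w$ with $-w$ shows that $\chi Kw\preceq(1+\varepsilon)Kw$.

The matrix $Z=G^{-1/2}G_jG^{-1/2}$ has its eigenvalues in $[0,1]$, so $4Z(I-Z)Z\le Z$ in the semidefinite order. This says that $KBK^\top\le G_j$. Hence $KB^{1/2}=G_j^{1/2}C$ with $\|C\|_2\le1$. Such a matrix $C$ is a convex combination of orthogonal matrices, so $Cu_{\nu+1}\preceq u_{\nu+1}$. Also, $u_{\nu+1}$ is distributed as $u_\nu$ times an independent factor in $[0,1]$, so $u_{\nu+1}\preceq u_\nu$. Altogether $\chi Kw\preceq(1+\varepsilon)G_j^{1/2}u_\nu$, which is (C1).

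If $\tau_1,\tau_2\le\varepsilon$, averaging (8) over $j$ gives $\bar\xi^i+\xi-\bar\xi^{i'}$, and averaging this over $i$ gives $\xi$. By Hotelling's theorem [1, Sect. 5.2], $\tau_i$ is the ratio of independent chi-square variables with $d$ and $n'=N-d-1$ degrees of freedom. The inequalities of [15, Lemma 1] give

$$
\mathbb P(\chi^2_d>2d+3L)\le e^{-L},\qquad\mathbb P\bigl(\chi^2_{n'}<n'-2\sqrt{n'L}\bigr)\le e^{-L}.
$$

Since $n'\ge N/2\ge16L$, we have $n'-2\sqrt{n'L}\ge N/4$. Thus $\mathbb P(\tau_i>\varepsilon)\le2e^{-L}$, and a union bound over $i$ and the blocks gives (C3). □

### 5.2 Unknown distributions

We turn to the construction of Sect. 4.3. Its first property holds for every law.

**Lemma 5** *The inputs $z^S$ satisfy (C1).*

*Proof* Let $0\notin S$. The complement $S^c$ is a linear subspace of $\mathbb F_2^q$. Translation of the labels by $i\in S^c$ preserves $S$, the family $\mathcal S$, the law of $\omega$ and the empirical law $Q^S$. The selected vectors $y^S$ are determined uniquely by a prescription that commutes with translations. Hence the pair $(Q^S,y^S_i)$ has the same law for all $i\in S^c$. For convex $\phi$ it follows that

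$$
\mathbb E[\phi(z^S)\mid Q^S]=\mathbb E\Bigl[\frac1M\sum_{i\in S^c}\phi(y^S_i)\Bigm|Q^S\Bigr]\le\int\phi\,dQ^S .
$$

The inequality holds because the sum is a convex function of $y^S$ that equals $M\int\phi\,dQ^S$ at every vertex of $\Pi_S$. □

**Lemma 6** *If $\eta\ne0$ and $|\eta|\le\kappa\,\mathbb E|\eta|$ almost surely, then $\mathbb EQ^S\preceq P^{1+3\kappa\varepsilon}$.*

*Proof* For any $i\in S$, the mixture is the law of $\mu+(1+\varepsilon)(\omega_i-\mu)+\varepsilon(\mu-\bar\omega_S)$. The conditional expectation of $\eta$ given $\mathbf 1\{\eta>0\}$ is dominated by $\eta$. It takes two values of opposite signs, each of modulus at least $\mathbb E|\eta|/2$. A centred two-point law dominates every centred law supported between its atoms. Since $|\mu-\bar\omega_S|\le\kappa\mathbb E|\eta|$, we get $\mu-\bar\omega_S\preceq2\kappa\eta$. Now apply (5), noting that $\kappa\ge1$. □

The main step is a deterministic condition for the solvability of (9). Order the entries of $\omega$ as $\omega_{[1]}\ge\dots\ge\omega_{[2M]}$, breaking ties arbitrarily, and let $\gamma_p=\omega_{[p]}-\omega_{[p+1]}$. With $\bar\omega$ the mean of all entries, define

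$$
\Delta=\frac1{2M}\sum_i|\omega_i-\bar\omega|,\qquad
\Gamma=\max_{1\le r\le N}\ \sum_{p=1}^N\frac{\gamma_p}{\max\bigl\{|p-r|,\sqrt{\min(r,2M-r)}\bigr\}} .
$$

**Lemma 7** *If $48\,\Gamma\le\varepsilon\Delta$, then system (9) is feasible.*

*Proof* Adding a constant to $\omega$ does not affect feasibility, so assume $\bar\omega=0$. In this proof $\omega$ is fixed and expectations refer to a uniformly random $S\in\mathcal S$. Put $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ otherwise. Then $\mathbb E\sigma_i=0$ and $\mathbb E\sigma_i\sigma_l=-1/N$ for $i\ne l$. As $N\ge3$, every vector $h$ satisfies

$$
\mathbb E\Bigl(\sum_ih_i\sigma_i\Bigr)^2\le\tfrac43\|h\|_2^2. \tag{10}
$$

Write $\omega(I)=\sum_{i\in I}\omega_i$, and let $\operatorname{top}_j$ denote the sum of the $j$ largest entries of a list. We claim that, for every set of labels $I$,

$$
\tfrac12\,\omega(I)\le\mathbb E\operatorname{top}_{|I\setminus S|}(\hat\omega_S). \tag{11}
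$$

Both sides vanish if $I$ is empty or contains all labels.

The claim implies the lemma. Indeed, any vector $h$ is a multiple of the all-ones vector plus a nonnegative combination of the indicators of its upper level sets. The vertex of $\Pi_S$ ordered like $h$ has sum $\operatorname{top}_{|I\setminus S|}(\hat\omega_S)$ over each of these sets $I$. So (11) gives $\frac12h^\top\omega\le\mathbb E\max_{y\in\Pi_S}h^\top y$ for all $h$. By separation, $\frac12\omega$ belongs to $\frac1{2N}\sum_S\Pi_S$, which is (9).

The sum of the entries of $\hat\omega_S$ has mean zero. Hence (11) for $(\omega,I)$ is equivalent to (11) for $(-\omega,I^c)$. The quantities $\Gamma$ and $\Delta$ are the same for $-\omega$, so we may assume that $r=|I|$ satisfies $1\le r\le M$. Put $j=|I\setminus S|$ and $g_r=\operatorname{top}_r(\omega)$.

Given that $i\notin S$, each other label is in $S$ with probability $M/N$, so $\bar\omega_S$ has conditional mean $-\omega_i/N$. Thus $\mathbb E[j\bar\omega_S]=-\omega(I)/(2N)$, and (11) becomes

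$$
\tfrac12(1-\varepsilon/N)\,\omega(I)\le(1+\varepsilon)\,\mathbb E\operatorname{top}_j(\omega_S).
$$

We have $\omega(I)\le g_r$ and $g_r\ge0$. It is therefore enough to prove

$$
\tfrac12g_r\le(1+\varepsilon)\,\mathbb E\operatorname{top}_j(\omega_S). \tag{12}
$$

Let $I_p$ be the set of labels of the $p$ largest entries, and let $X_p=|I_p\cap S|-j$. Every entry can be written as

$$
\omega_i=\omega_{[r]}+\sum_{p<r}\gamma_p\mathbf 1\{i\in I_p\}-\sum_{p\ge r}\gamma_p\mathbf 1\{i\notin I_p\}.
$$

Exactly $\min\{j,|I_p\cap S|\}$ of the $j$ largest entries of $\omega_S$ have labels in $I_p$. We sum over these $j$ entries and take expectations, using $\mathbb Ej=r/2$ and $\mathbb E|I_p\cap S|=p/2$. This gives

$$
\mathbb E\operatorname{top}_j(\omega_S)=\tfrac12g_r-\sum_{p=1}^N\gamma_pe_p,\qquad
e_p=\begin{cases}\mathbb E(X_p)_+,&p<r,\\ \mathbb E(-X_p)_+,&p\ge r.\end{cases} \tag{13}
$$

To bound $e_p$, put $\ell=|p-r|$ and observe that

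$$
X_p=\frac{p-r}2+\frac12\sum_{i\in I_p}\sigma_i+\frac12\sum_{i\in I}\sigma_i .
$$

The variable whose positive part defines $e_p$ has mean $-\ell/2$. By (10), its variance $\rho$ is at most $\frac23(p+r)$. If $p\le4r$, then $\rho\le10r/3$ and

$$
e_p\le\tfrac12\Bigl(\sqrt{\rho+\ell^2/4}-\ell/2\Bigr)\le\min\Bigl\{\frac{\sqrt\rho}2,\frac{\rho}{2\ell}\Bigr\}\le\frac{2r}{\max\{\ell,\sqrt r\}} .
$$

If $p>4r$, then $(-X_p)_+\le r\,\mathbf 1\{|I_p\cap S|<p/4\}$. The count $|I_p\cap S|$ has mean $p/2$ and variance at most $p/3$. Chebyshev's inequality gives $e_p\le16r/(3p)$. In both cases $e_p\le6r/\max\{\ell,\sqrt r\}$, and so

$$
\sum_p\gamma_pe_p\le6r\Gamma. \tag{14}
$$

Finally, the sequence $g_0,\dots,g_{2M}$ is concave, vanishes at both ends and has maximum $M\Delta$. For $r\le M$ this implies $g_r\ge r\Delta/2$. By the hypothesis,

$$
(1+\varepsilon)\,6r\Gamma\le12r\Gamma\le\varepsilon r\Delta/4\le\varepsilon g_r/2 .
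$$

Together with (13) and (14), this proves (12). □

We can now state the main result.

**Theorem 8** *Let the blocks be nonconstant scalars, let $N=2^q-1\ge3$ and let $0<\delta<1$. Consider the rule of Sect. 4.3.*

(a) *Suppose that the quantile function of each $\xi_k$ is Lipschitz with a constant $W_k\le\kappa\,\mathbb E|\eta_k|$. If*

$$
\varepsilon=\frac{1400\,\kappa}{N}\ln\frac{2mN}{\delta}\le1,
$$

*then the rule is $(1+3\kappa\varepsilon,\delta)$-reliable.*

(b) *Suppose that each $\xi_k$ is bounded and takes each of its two extreme values with probability at least $\alpha$. If $N\ge8\alpha^{-1}\ln(2m/\delta)$ and $\varepsilon=192\,\alpha^{-3/2}N^{-1/2}\le1$, then the rule is $(1+3\varepsilon/\alpha,\delta)$-reliable.*

*Proof* In case (a), the range of a block has length at most $W\le\kappa\mathbb E|\eta|$. In case (b), let $W$ be the length of the range, so that $\mathbb E|\eta|\ge\alpha W$. Lemmas 5 and 6 give (C1) and (C2), with $\kappa=1/\alpha$ in case (b). Coordinate $0$ of (9) reads $N^{-1}\sum_{S\not\ni0}z^S=\xi$. By Theorem 2 and Lemma 7, it suffices to show that $48\Gamma\le\varepsilon\Delta$ fails for a given block with probability at most $\delta/m$.

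(a) Put $L=\ln(2mN/\delta)$. Split the labels into $M$ pairs $\{i,l\}$. Then $2M\Delta$ is at least the sum of the differences $|\omega_i-\omega_l|$. These are independent, lie in $[0,W]$ and have mean at least $\mathbb E|\eta|\ge W/\kappa$. By the Chernoff bound, $\Delta\ge W/(4\kappa)$ except with probability $e^{-M/(8\kappa)}$. This is at most $\delta/(2m)$, since $\varepsilon\le1$.

Represent $\omega$ as the image of $N+1$ independent uniform variables under the quantile function. Then $\gamma_p\le WU_p$, where the $U_p$ are among the $N+2$ uniform spacings. We may write $U_p=E_p/Z$, with independent standard exponential variables $E_p$ whose total $Z$ is independent of the spacings and has mean $N+2$.

Fix $r$ and let $\beta_p$ be the weights in the definition of $\Gamma$. They lie in $[0,1]$ and their sum is at most $3+2\ln N$. Jensen's inequality gives

$$
\mathbb E\exp\Bigl(\frac{N+2}2\sum_p\beta_pU_p\Bigr)\le\mathbb E\exp\Bigl(\frac12\sum_p\beta_pE_p\Bigr)=\prod_p\Bigl(1-\frac{\beta_p}2\Bigr)^{-1}\le2^{\,3+2\ln N}\le e^{5L/2}.
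$$

By Markov's inequality, $\sum_p\beta_pU_p\le7L/N$ except with probability $e^{-L}$. A union bound over $r$ gives $\Gamma\le7WL/N$ except with probability $\delta/(2m)$. When both estimates hold, $48\Gamma\le1344\,\kappa L\Delta/N\le\varepsilon\Delta$.

(b) By the Chernoff bound, each extreme value occurs at least $\alpha M$ times in $\omega$, except with total probability $2e^{-\alpha M/4}\le\delta/m$. On this event $\Delta\ge\alpha W/2$, and $\gamma_p=0$ unless $\min(p,2M-p)\ge\alpha M$. For such $p$ and any $r$, at least one of $\min(r,2M-r)$ and $|p-r|$ is no smaller than $\alpha M/2$. Since $\alpha M\ge2$ and the gaps sum to $W$, we get $\Gamma\le W/\sqrt{\alpha M/2}\le2W/\sqrt{\alpha N}$. Hence $48\Gamma\le\varepsilon\Delta$. □

Some comments are in order. A density with values in $[f_{\min},f_{\max}]$ on an interval satisfies (a) with $\kappa=4f_{\max}/f_{\min}$, since $W=1/f_{\min}$ and $\mathbb E|\eta|\ge1/(4f_{\max})$. No smoothness is needed, and the blocks may have different shapes and scales. Part (b) covers finitely supported laws. The cost bound comes from Lemmas 5 and 6 alone and holds for every $N$. A larger sample is needed only to make (9) feasible, and a failure is detected as soon as the block concerned is observed. We have not tried to optimise the constants.

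## 6 Applications and lower bounds

### 6.1 Covering and telecommunication problems

We now convert the dilated benchmark into a comparison with the true optimum $v(1)$. In the capacity assignment model of [7, Sect. 6.1], link capacities are bought at positive prices within a budget. Demands $\xi_k$ are then observed and routed on given paths, subject to the capacities and to the bound $\xi_k$ on the flow of commodity $k$. We take the objective to be the expected served demand, with a minus sign.

**Corollary 9** *Let $1\le\lambda\le2$, and consider the policy produced by a $(\lambda,\delta)$-reliable rule. In each of the following cases it satisfies the constraints with probability at least $1-\delta$.*

(a) *If $v(2)<\infty$, its expected cost is at most $v(1)+(\lambda-1)(v(2)-v(1))$.*

(b) *Suppose that the problem is to minimise $\mathbb E\,c^\top x$ subject to $Cx\ge b+H\xi$ and $x\ge0$, where $c>0$, $b+H\mu\ge0$, $v(1)<\infty$ and $C$ is arbitrary. Then its expected cost is at most $\lambda v(1)$.*

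(c) *In the capacity assignment model, suppose that $\xi_k\ge\mu_k/2\ge0$ for all $k$. Then its expected total flow is at least $2-\lambda$ times the optimal one.*

*Proof* For $\lambda>0$, a policy for $P^\lambda$ can be regarded as a function of $\xi$. Convex combinations of policies show that $v$ is convex on $[1,2]$, which gives (a).

After slacks are added, the problems in (b) and (c) have no nonzero recession direction of nonpositive cost, so they are strictly dual feasible. In (b) we have $b+H(\mu+\lambda\eta)\le\lambda(b+H\xi)$. Multiplying an optimal policy by $\lambda$ shows that $v(\lambda)\le\lambda v(1)$.

In (c) we have $\eta\ge-\xi$, so $\mu+\lambda\eta\ge(2-\lambda)\xi$. Keep the optimal capacities and multiply the optimal flows by $2-\lambda$. □

Part (a) and Theorem 8(a) give an excess cost of order $\log(mN/\delta)/N$, measured in units of the cost of doubling the noise. No strong convexity is assumed.

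For the telecommunication model, let the demands be independent and uniform within 50% of unknown nominal values. Then $\kappa=4$, and $O(\theta^{-1}\log(m/(\theta\delta)))$ scenarios yield a fraction $1-\theta$ of the optimal flow. The numbers of links and paths play no role. The same sample size gives the ratio $1+\theta$ for covering problems with such demands and any number of stages.

### 6.2 Optimality of the rates

The last result shows that two-stage problems already force the rates of Theorem 3 for Gaussian noise and of Theorem 8(a).

**Theorem 10** (a) *A rule that is $(\lambda,0)$-reliable for one Gaussian variable with unit variance and unknown mean has $\lambda^2\ge1+1/N$.*

(b) *Let $0<\delta\le1/8$ and $\ell=\ln(m/(2000N\delta))\ge1$. A rule that is $(\lambda,\delta)$-reliable for $m$ independent uniform variables on unknown intervals has*

$$
\lambda>1+\tfrac1{32}\min\{1,\ell/N\}.
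$$

*Proof* (a) Minimise $u^++u^-$ subject to $x+u^+-u^-=\xi$, where all variables are nonnegative and only $x$ is chosen before $\xi$ is observed. Choosing $x=\max\{\mu,0\}$ shows that $v(\lambda)\le\lambda\sqrt{2/\pi}+\max\{-\mu,0\}$.

Draw $\mu$ from $\mathcal N(h^2,h^2)$. Given the sample, $\xi$ is Gaussian with variance $1+1/(N+h^{-2})$. Any feasible rule therefore has average cost at least $\sqrt{2/\pi}\,\sqrt{1+1/(N+h^{-2})}$. As $h\to\infty$ we have $\mathbb E\max\{-\mu,0\}\to0$, and the claim follows.

(b) Minimise $\sum_ku_k$ subject to $u_k-w_k=\xi_k-1$ and $u,w\ge0$, where $u$ is chosen before $\xi$ is observed. Put $\gamma=\min\{1,\ell/N\}$. Let $\xi_k$ be uniform on $[0,\theta_k]$, where independently $\theta_k=1+\gamma$ with probability $1/32$ and $\theta_k=1$ otherwise.

Suppose that the claim fails. As $v$ is finite and nondecreasing, we may take $\lambda=1+\gamma/32$. Then $v(\lambda)=\sum_k\bigl(\theta_k-1+(\lambda-1)\theta_k/2\bigr)$, whose mean over $\theta$ is at most $m\gamma/16$.

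By Markov's inequality, $\sum_ku_k\le m\gamma/8$ with probability at least $1/2$. In that case at most $m/4$ indices have $u_k>\gamma/2$. With probability at least $7/8$, at most $m/4$ indices have $\theta_k>1$. So, with probability at least $3/8$, there are at least $m/2$ indices for which $u_k\le\gamma/2$ and all sampled values are at most $1$.

Condition on the sample and on any randomisation of the first-stage decision. For each such index, $\theta_k=1+\gamma$ has conditional probability at least $(1+\gamma)^{-N}/32\ge e^{-\gamma N}/32$. Given this value, $\xi_k>1+\gamma/2$ has probability at least $\gamma/4$, and then constraint $k$ is violated. These events are conditionally independent over $k$. Therefore

$$
\delta\ge\tfrac38\bigl(1-e^{-h}\bigr),\qquad h=m\gamma e^{-\gamma N}/256 .
$$

As $\delta\le1/8$, this implies $h\le4\delta$. But $\gamma\ge1/N$ and $e^{-\gamma N}\ge e^{-\ell}$ give $h\ge2000\delta/256$, a contradiction. □

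When $m/\delta$ exceeds a large constant times $N^2$, the quantity $\ell$ is of the same order as $\ln(mN/\delta)$. In this range Theorem 8(a) is optimal up to a factor that depends only on $\kappa$. In particular, a logarithmic number of scenarios is necessary once the supports are unknown, whereas two suffice when only the means are unknown and the noise is symmetric.

## 7 Conclusions

We have shown that the residuals of several reduced problems can be cancelled by giving each of them suitably modified data. For multistage linear programs with independent sources of uncertainty in the right-hand side, this reduces learning a policy to comparing laws in the convex order, one source at a time. Under the distributional assumptions of Sect. 5, a constant or logarithmic number of scenarios then matches the optimal cost of a moderately noisier problem, whatever the size of the model. For Gaussian blocks with unknown covariances, the number also grows linearly with the dimension of a block.

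Three questions remain open. For Gaussian noise with known covariance, the best value of $N(\lambda^2-1)$ lies between $1$ and $4$, and we have not determined it. We have not proved that the term $d/N$ in Theorem 4 is necessary. Finally, our inputs cancel because the data enter the constraints additively, and unknown distributions of costs or matrices would need a different argument.
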